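# Every Rational Number Is a BIC Error of a Misspecified Naive Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

For statistics inside the model, the marginal likelihood of a naive Bayesian network with two hidden states and $n$ binary features carries one of three penalties. We ask which penalties occur outside the model. We show that the coefficient of $\ln N$ can differ from the BIC coefficient by any rational number, and that the coefficient of $\ln\ln N$ can simultaneously be any nonnegative integer. For large $n$ this happens arbitrarily close to every independent distribution, with nonsingular Fisher information at the fitted parameters. The cause is that every isolated analytic minimum occurs, to any prescribed order, as the global minimum of the negative log-likelihood. A dense set of errors also occurs under random sampling. For fixed $n$ there are exponentially many penalties, and their extreme values are $(n+1)/2$ and $(3n+1)/2$.

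## 1 INTRODUCTION

Bayesian model selection ranks models by the marginal likelihood of the data. For $N$ examples with relative frequencies $Y$, this is
$$\mathbb I[N,Y]=\int_\Omega e^{N\ell_Y(\omega)}\mu(\omega)\,d\omega ,$$
where $\ell_Y$ is the average log-likelihood and $\mu$ is the prior density. In practice the integral is replaced by its large sample expansion
$$\ln\mathbb I[N,Y]=Nf_Y-\lambda\ln N+(m-1)\ln\ln N+O(1),\qquad f_Y=\max_\Omega\ell_Y. \tag{1}$$
We call $\lambda$ the *penalty*. The BIC score takes $\lambda=d/2$ and $m=1$, where $d$ is the number of parameters (Schwarz, 1978). We call $\lambda-d/2$ the *BIC error*.

Hidden variables can make this error nonzero. Rusakov and Geiger (2002, 2005) studied the naive Bayesian model with two hidden states and $n\ge3$ binary features. For positive $Y$ in the model they proved that $m=1$ and that $\lambda$ is $\frac{2n+1}2$, $\frac{2n-1}2$ or $\frac{n+1}2$. The last value belongs to the independent distributions. Zwiernik (2011) extended the analysis to latent trees, again for $Y$ in the model. The singular BIC of Drton and Plummer (2017) is built from in-model coefficients of this kind.

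Less is known when the model is wrong. Watanabe (2010) designed a one-parameter Gaussian model in which misspecification produces a quartic minimum. Allman et al. (2019) showed that maximum likelihood estimates in our model often lie on the boundary, and Bochkina and Green (2014) described posteriors at boundary points. Arbitrarily flat minima of a population risk, with the slow rates they cause, are known for means on the circle (Hotz & Huckemann, 2015).

Rusakov and Geiger proposed extending their formulas to all statistics, and then choosing the right formula by recognizing the singularity type. This raises a prior question: *which types, and which penalties, are there to recognize?* We show that the two-state model already contains every isolated type, and that every pair $(\lambda-d/2,\,m)$ allowed by the general theory occurs. This is a universality theorem in the spirit of Mnëv (1988) and Vakil (2006), although it uses neither construction. We know of no earlier result of this kind for a standard family of statistical models.

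Section 2 recalls the expansion and proves a perturbation lemma. Section 3 solves a simpler problem about rank-one tensors. Section 4 describes the model, Section 5 states the results, and Section 6 lists open questions. The remaining proofs are in the Appendix.

## 2 ASYMPTOTIC APPROXIMATIONS

The expansion (1) rests on the following result.

**Theorem 1 (Watanabe, 2001; Lin, 2017, for domains with boundary).** *Let $W$ be a compact semianalytic set that is the closure of its interior. Let $f\ge0$ be analytic on $W$, have a zero, and vanish on no open set. Then there are a rational $\lambda_f>0$ and an integer $m_f\ge1$ such that*
$$\ln\int_We^{-Nf}=-\lambda_f\ln N+(m_f-1)\ln\ln N+O(1).$$

Functions that agree up to constant factors have the same pair $(\lambda_f,m_f)$.

Throughout, $K\ge2$, and $g$ is a real polynomial of degree at most $K$ in $k\geq 1$ variables, with
$$g(0)=0,\qquad g(y)\ge c_0|y|^K\ \text{ near }0\quad(c_0>0).$$
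By the Łojasiewicz inequality, if an analytic function has a strict local minimum of value $0$ at the origin, then its Taylor polynomial of degree $K$ qualifies for every large $K$.

An analytic function $F$ on a box has a *maximum of type $(g,j)$* at $w^\circ$ if the following holds. There are analytic coordinates $(y,v,z)$ centered at $w^\circ$, with $y\in\mathbb R^k$ and $z\in\mathbb R^j$, in which the box is $\{z\ge0\}$, each $\partial F/\partial z_i$ is negative, and
$$F(w^\circ)-F(y,v,0)=\delta g(y)+r(y)+|v|^2,\qquad \delta>0,\quad r(y)=O(|y|^{K+1}). \tag{2}$$
Then $F(w^\circ)-F$ is comparable to $g(y)+|v|^2+\sum z_i$. In dimension $d$, such a maximum therefore contributes
$$\lambda=\frac d2+\lambda_g-\frac k2+\frac j2,\qquad m=m_g, \tag{3}$$
where $(\lambda_g,m_g)$ is computed on a small ball around $0$.

A perturbation usually destroys a degenerate maximum, but enough auxiliary parameters can restore it. Let $F(w,T)$ be analytic, with $T$ in a finite-dimensional vector space. Call $(F,w^\circ,T^\circ)$ *stable of type $(g,j)$* if there are coordinates $w=(y,v,z)$, with domain $\{z\ge0\}$ and with $y=0$, $z=0$ at $w^\circ$, that satisfy two conditions.

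**S1.** At $(w^\circ,T^\circ)$, each $\partial F/\partial z_i$ is negative, $\partial_vF=0$, and $\partial_v^2F$ is negative definite. Hence the local maximum of $F(y,v,0,T)$ over $v$ is an analytic function $F^\flat(y,T)$.

**S2.** Let $J(T)$ be the sum of the terms of degrees $1,\dots,K$ in the Taylor series of $F^\flat(\cdot,T)$ at $0$. As a map to the space of such polynomials, $J$ is a submersion at $T^\circ$. Moreover $J(T^\circ)=-\delta g$ for some $\delta>0$.

By the Morse lemma with parameters, $F(\cdot,T^\circ)$ then has a maximum of type $(g,j)$ at $w^\circ$. If $F$ arises from a function $\hat F$ by taking a nondegenerate interior maximum over further variables, then $\hat F$ is stable too: append those variables to $v$.

**Lemma 2 (Persistence).** *Let $(F,w^\circ,T^\circ)$ be stable, with $F$ holomorphic and bounded on a complex neighborhood $\mathcal N$ of $(w^\circ,T^\circ)$. There are arbitrarily small compact neighborhoods $U$ of $w^\circ$ with the following property. Suppose that $\tilde F$ is holomorphic on $\mathcal N$, real at real points, and sufficiently close to $F$ uniformly on $\mathcal N$. Then there is a stable triple $(\tilde F,\tilde w,\tilde T)$ of the same type such that $\tilde w$ is the only maximizer of $\tilde F(\cdot,\tilde T)$ on $U$. Moreover $(\tilde w,\tilde T)\to(w^\circ,T^\circ)$ as $\tilde F\to F$.*

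*Proof.* By Cauchy's estimates and the implicit function theorem, $\tilde F$ and $\tilde F^\flat$ are close to $F$ and $F^\flat$, together with their derivatives, on smaller neighborhoods. So $\tilde J$ is $C^1$-close to the submersion $J$. The equation $\tilde J(\tilde T)=-\delta g$ therefore has a solution near $T^\circ$, at which $\tilde J$ is a submersion.

Let $U$ be the product of a small cube in $z$, a small ball in $v$, and a much smaller ball in $y$. On $U$, the function $\tilde F(\cdot,\tilde T)$ decreases in each $z_i$. At $z=0$ it is strictly concave in $v$, with an interior maximum. Finally,
$$\tilde F^\flat(y,\tilde T)-\tilde F^\flat(0,\tilde T)\le-\delta c_0|y|^K+C|y|^{K+1},$$
with $C$ independent of $\tilde F$. If the $y$-ball has radius less than $\delta c_0/C$, the right side is negative for $y\ne0$. ∎

## 3 A DEGENERATE RANK-ONE PROBLEM

Let $\mathcal T_q$ be the space of functions $T(\varphi_1,\dots,\varphi_q)$ that are linear in each pair $(\cos\varphi_i,\sin\varphi_i)$. Maximizing $T^2$ over $(\mathbb R/\pi\mathbb Z)^q$ amounts to finding the best rank-one approximation of a real $2\times\dots\times2$ tensor. We show that this problem is universal. The result is the first step of the main proof.

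**Lemma 3.** *Let $L=\lceil\log_2K\rceil+1$ and $q=2kL$. There are $T^\circ\in\mathcal T_q$ and $\varphi^\circ\in(0,\pi/4)^q$ such that $T^\circ(\varphi^\circ)>0$, the point $\varphi^\circ$ is the only maximizer of $(T^\circ)^2$ on $(\mathbb R/\pi\mathbb Z)^q$, and $F(\varphi,T)=T(\varphi)^2$ is stable of type $(g,0)$ at $(\varphi^\circ,T^\circ)$.*

*Proof.* We first build a tensor whose maximizers form a torus, and then perturb it.

Group the angles into pairs $\varphi_h,\varphi_h'$, indexed by $h=(b,i)$ with $1\le b\le k$ and $0\le i<L$. Put
$$\vartheta_h=\varphi_h-\varphi_h',\qquad \chi_h=\varphi_h+\varphi_h'-\pi/4 .$$
For $\sigma\in\{0,\pm1\}^{kL}$, the real and imaginary parts of
$$E_\sigma=e^{\sqrt{-1}\,\sigma\cdot\chi}\prod_{h:\,\sigma_h=0}\cos\vartheta_h$$
lie in $\mathcal T_q$. Let $\mathcal R$ consist of $0$ and the vectors $\sigma$ for which
$$\sigma\cdot\chi=\chi_{b,i}-\chi_{b,0}-\dots-\chi_{b,i-1}\qquad\text{for some }b\text{ and some }i\ge1 .$$
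Let $T_*$ be the average of $\operatorname{Re}E_\sigma$ over $\mathcal R$.

We have $T_*^2\le1$. Equality forces $|E_0|=1$, so we may choose representatives with $\vartheta=0$. Then $E_0=1$, and all the other terms must equal $1$ as well. The maximizers therefore form the torus
$$\Gamma:\qquad \vartheta=0,\quad \chi_{b,0}=s_b,\quad \chi_{b,i}=2^{i-1}s_b\ \ (i\ge1),\qquad s\in(\mathbb R/2\pi\mathbb Z)^k .$$
On a tube around $\Gamma$, use the coordinates $s_b=\chi_{b,0}$ and $v=\big(\vartheta,(\sigma\cdot\chi)_{\sigma\in\mathcal R\setminus0}\big)$. There $T_*$ depends only on $v$, and has a nondegenerate maximum at $v=0$.

For $T$ near $T_*$, all maximizers of $T^2$ lie in the tube, and $F^\flat(s,T)=\max_vT^2$ is analytic. We have $F^\flat(s,T_*)=1$. The derivative of $F^\flat$ at $T_*$ in a direction $T'$ is $2T'|_\Gamma$.

The subset sums of $1,1,2,\dots,2^{L-2}$ are $0,1,\dots,2^{L-1}$, and $2^{L-1}\ge K$. So the restrictions $T'|_\Gamma$ include all real trigonometric polynomials of degree at most $K$ in each $s_b$. Near $s=0$, use the coordinates $y_b=\sin s_b$. The restrictions include all polynomials in $y$ of degree at most $K$, so $J$ is a submersion at $T_*$.

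Choose $C$ so large that
$$G(s)=g(\sin s_1,\dots,\sin s_k)+C\Big(\sum_b(1-\cos s_b)\Big)^K$$
is positive for $s\ne0$, and choose $T_G$ with $2T_G|_\Gamma=G$. Then $J(T_*-\delta T_G)=-\delta g+O(\delta^2)$. Since $J$ is a submersion, there is $T_\delta=T_*-\delta T_G+O(\delta^2)$ with $J(T_\delta)=-\delta g$ exactly. Write
$$F^\flat(s,T_\delta)=1-\delta G(s)+\delta^2H_\delta(s).$$
The functions $H_\delta$ are bounded in $C^{K+1}$, and their Taylor terms of degrees $1,\dots,K$ at $0$ vanish. Hence $|H_\delta(s)-H_\delta(0)|\le C'G(s)$ on all of $\Gamma$.

For small $\delta$, the unique maximizer thus has $s=0$, and it is close to $(\pi/8,\dots,\pi/8)$. Take $T^\circ=T_\delta$. ∎

## 4 NAIVE BAYESIAN MODELS

Let $n\ge3$ and $d=2n+1$. For $a\in[0,1]^n$, let $p_a(x)=\prod_ia_i^{x_i}(1-a_i)^{1-x_i}$ be the independent distribution on $\{0,1\}^n$ with mean $a$. The model and its log-likelihood are
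$$\theta(\omega)=t\,p_a+(1-t)\,p_b,\qquad \ell_Y(\omega)=\sum_xY_x\ln\theta_x(\omega),\qquad \omega=(t,a,b)\in\Omega=[0,1]^d .$$
*Relabeling* the hidden states sends $(t,a,b)$ to $(1-t,b,a)$.

As in Rusakov and Geiger (2002), the prior density is bounded and bounded away from zero, and all $Y_x$ are positive. We do not assume that $Y$ lies in the model.

For small $c>0$, the region where some $\theta_x\le c$ contributes an exponentially small fraction of $\mathbb I[N,Y]$. Theorem 1 therefore gives (1), with a rational $\lambda=\lambda(Y)$ and an integer $m=m(Y)\ge1$. Off that region, changing the counts $NY_x$ by bounded amounts changes the likelihood by a bounded factor. So (1) also holds for the integer data obtained by rounding $NY$.

Call $\omega$ *regular* if $0<t<1$ and $a_i\ne b_i$ for at least three indices. At a regular point, $\theta$ is an immersion and determines $\omega$ up to relabeling (see Geiger et al., 2001). To see this, put $\Delta=\sqrt{t(1-t)}\,(a-b)$. The covariances $\Delta_i\Delta_j$ determine $\Delta$ smoothly up to sign. The third central moments $\Delta_i\Delta_j\Delta_l(1-2t)/\sqrt{t(1-t)}$ then determine $t$, and the means determine the rest. In particular, the Fisher information is nonsingular at a regular point with $\theta>0$.

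## 5 MAIN RESULT

Say that $Y$ has *type $(g,j)$* if $\ell_Y$ has exactly two global maximizers, which are exchanged by relabeling, are regular, and are maxima of type $(g,j)$. For $j=0$ they are interior points of $\Omega$.

**Theorem 4 (Universality).** *Let $g$ and $K$ be as in Section 2, and let $j\ge0$.*

1. *If $n\ge 2k(\lceil\log_2K\rceil+1)+j+3$, then some positive independent distribution is a limit of statistics of type $(g,j)$.*
2. *For all sufficiently large $n$, every positive independent distribution is such a limit.*

This determines the possible BIC errors completely.

**Corollary 5.**

1. *Let $\rho$ be rational and let $m\ge1$ be an integer. For all sufficiently large $n$, every neighborhood of every positive independent distribution contains a $Y$ with*
$$\ln\mathbb I[N,Y]=Nf_Y-\Big(\frac{2n+1}2+\rho\Big)\ln N+(m-1)\ln\ln N+O(1).$$
2. *For $n\ge7$, the penalty $n+1/K$ occurs for every even $K$ with $2\le K\le2^{\lfloor(n-5)/2\rfloor}$. Hence the model has at least $2^{\lfloor(n-7)/2\rfloor}$ distinct penalties.*

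By Theorem 1, no other pairs $(\rho,m)$ are possible. As a small example, nine features already admit the penalty $9\frac14$, where BIC gives $9\frac12$.

The fitted distribution in these examples is a regular point of the model. Evaluating the in-model formula there would return the standard BIC score. The degeneracy comes from the residual $Y-\theta$, and the Fisher information does not detect it. The examples also accumulate at the independence model, which is where data fall when a network without links is a serious competitor. Any table of singularity types that covers all $n$ must contain, to every finite order, all isolated analytic minima.

The statistics that we construct are special, so one might expect sampling noise to remove the effect. Noise changes the value of the error, but it does not restore BIC.

**Theorem 6 (Random samples).** *Let $\rho$ be a rational number such that $2\rho$ has an odd denominator. For all sufficiently large $n$, every neighborhood of every positive independent distribution contains a $Y$ with the following property. If $Y_D$ is the vector of frequencies of $N$ independent draws from $Y$, then*
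$$\ln\mathbb I[N,Y_D]=Nf_{Y_D}-\Big(\frac{2n+1}2+\rho\Big)\ln N+O_p(1).$$

Finally, for fixed $n$ the penalties fill out an interval with known endpoints, in the following sense.

**Theorem 7 (Sharp bounds).** *For $n\ge3$ and every positive $Y$,*
$$\frac{n+1}2\le\lambda(Y)\le\frac{3n+1}2,$$
*and both bounds are attained.*

Thus no data are penalized less than independent data, and the largest BIC error in either direction is exactly $n/2$.

## 6 FUTURE WORK

Three questions remain open.

1. Theorem 6 covers a dense set of rational errors. Does every rational error occur under random sampling?
2. Is the lower bound in Theorem 7 attained only by independent statistics?
3. Theorem 4 concerns isolated maxima. Can the maximum likelihood distributions of a positive $Y$ form a continuum?

# APPENDIX: PROOFS

## USEFUL TRANSFORMATIONS

We reduce the likelihood near an independent distribution to the problem of Section 3, in two steps. The first is a tangent cone approximation in the manner of Chernoff (1954). The second removes a normalizing denominator by means of extra features.

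Fix $p=p_\gamma$ with $\gamma\in(0,1)^n$. After renaming feature values, assume $\gamma_i\le1/2$. Put
$$\xi_i=\frac{x_i-\gamma_i}{\sqrt{\gamma_i(1-\gamma_i)}},\qquad u_i=\frac{a_i-\gamma_i}{\sqrt{\gamma_i(1-\gamma_i)}},\qquad\varphi_i=\arctan u_i .$$
The products $\xi^I=\prod_{i\in I}\xi_i$ form an orthonormal basis of $L^2(p)$, graded by the degree $|I|$. Write $h^\sharp$ for the part of $h$ of degree at least two.

The vector $u$ ranges over a box $\mathcal B$. In angles, the sides of $\mathcal B$ are $[\varphi_i^+-\pi/2,\ \varphi_i^+]$, where
$$\varphi_i^+=\arctan\sqrt{(1-\gamma_i)/\gamma_i}\in[\pi/4,\pi/2).$$
We have $p_a/p=\prod(1+u_i\xi_i)$. Define
$$e(u)=(p_a/p)^\sharp=\sum_{|I|\ge2}u^I\xi^I,\qquad \psi(\varphi)=\prod_i(\cos\varphi_i+\xi_i\sin\varphi_i).$$
Note that $\|\psi\|=1$. For $Z=Z^\sharp$ and $e(u)\ne0$, put
$$R_Z(u)=\frac{\langle Z,e(u)\rangle}{\|e(u)\|}=\frac{\langle Z,\psi\rangle}{\|\psi^\sharp\|}.$$

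**The small misspecification limit.** Let $Y=p(1+\varepsilon Z)$. Replace $(t,a,b)$ by coordinates $(\tau,\nu,u)$, where $t=\varepsilon\tau$ and $\mathbb E_\theta\,\xi=\varepsilon\nu$. The standardized mean of the second class is then $\varepsilon(\nu-\tau u)/(1-\varepsilon\tau)$. Hence
$$h:=\theta/p-1=\varepsilon\big(\nu\cdot\xi+\tau e(u)\big)+O(\varepsilon^2).$$
Up to an additive constant, $\varepsilon^{-2}\ell_Y$ equals $\Lambda_\varepsilon=\varepsilon^{-2}\,\mathbb E_p[(1+\varepsilon Z)\ln(1+h)]$. Since $\mathbb E_ph=0$, this converges uniformly on bounded complex sets to
$$\Lambda_0=\tau\langle Z,e(u)\rangle-\tfrac12\tau^2\|e(u)\|^2-\tfrac12|\nu|^2 .$$
Where $e(u)\ne0$,
$$\Lambda_0=\tfrac12R_Z(u)^2-\tfrac12\big(\tau\|e(u)\|-R_Z(u)\big)^2-\tfrac12|\nu|^2. \tag{4}$$
The next lemma shows that global maximizers cannot escape this chart.

**Lemma 8 (Localization).** *Let $u^*\in\mathcal B$ satisfy $R_Z(u^*)>0$. Suppose that every sequence $u^{(l)}$ with $\operatorname{dist}(u^{(l)},\mathcal B)\to0$ and $\liminf R_Z(u^{(l)})^2\ge R_Z(u^*)^2$ converges to $u^*$. Let $\varepsilon\downarrow0$ and $Z_\varepsilon=Z_\varepsilon^\sharp\to Z$. Then the maximizers of $\ell_Y$ with $t\le1/2$, for $Y=p(1+\varepsilon Z_\varepsilon)$, satisfy*
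$$(\tau,\nu,u)\to(\tau^*,0,u^*),\qquad \tau^*=R_Z(u^*)/\|e(u^*)\|.$$

*Proof.* At a maximizer, $\mathrm{KL}(Y\|\theta)\le\mathrm{KL}(Y\|p)=O(\varepsilon^2)$. Pinsker's inequality gives $h=O(\varepsilon)$. Therefore $\nu=O(1)$ and
$$\max\Lambda_\varepsilon=\langle Z,h/\varepsilon\rangle-\tfrac12\|h/\varepsilon\|^2+o(1).$$

Put $u'=u-\varepsilon\nu$ and $r=t/(1-t)\le1$. For $|I|\ge2$, the coefficient of $\xi^I$ in $h$ is $\mathbb E_\theta\xi^I$. It differs by $O(\varepsilon^2)$ from the central moment
$$\mathbb E_\theta\prod_{i\in I}(\xi_i-\varepsilon\nu_i)=\big(t+(1-t)(-r)^{|I|}\big)\,u'^{\,I}.$$
The factor in parentheses equals $r$ when $|I|=2$, and is $r+O(r^2)$ in general. So $ru_i'u_j'=O(\varepsilon)$ for $i\ne j$. Multiplying three such bounds gives $r^2u'^{\,I}=O(\varepsilon^{3/2})$ for $|I|\ge3$. Consequently $h^\sharp=r\,e(u')+O(\varepsilon^{3/2})$, and
$$\max\Lambda_\varepsilon=\Lambda_0(r/\varepsilon,\nu,u')+o(1).$$

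Comparison with the point $(\tau^*,0,u^*)$ shows that this is at least $\frac12R_Z(u^*)^2-o(1)$. In particular $e(u')\ne0$ for small $\varepsilon$. By (4) and the hypothesis, $u'\to u^*$. Then (4) gives $\nu\to0$ and $r/\varepsilon\to\tau^*$, and the claim follows. ∎

**Anchor features.** The ratio $R_Z$ differs from a function in $\mathcal T_n$ by its denominator. We neutralize the denominator with $M\ge3$ features, which we call *anchors*. In this paragraph and the next lemma, $\psi$ is the product over the anchors only. Its parts of degree $0$ and $1$ are $\psi^{(0)}$ and $\psi^{(1)}$.

Fix $\alpha\in(0,\pi/2)$ with $c=\cos\alpha\le0.8$. Put
$$A=\psi(\alpha,\dots,\alpha),\qquad \eta=\sqrt{5M}\,(1.2c)^{M-1},$$
$$S(\varphi,\beta)=\frac{\langle A^\sharp,\psi\rangle^2}{\|\psi^\sharp\|^2+\beta_1\|\psi^{(1)}\|^2+\beta_0\|\psi^{(0)}\|^2}.$$
By the Cauchy–Schwarz inequality, $S\le1$ whenever $\beta_0,\beta_1\ge0$ and $S$ is defined.

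**Lemma 9 (Anchors).** *For each $\kappa\in(0,1]$ there is a constant $C$, independent of $M$ and $\alpha$, such that the following holds if $\eta\le c/C$. For $\beta\in[\kappa,1]^2$, the function $S(\cdot,\beta)$ has a unique maximizer on $(\mathbb R/\pi\mathbb Z)^M$. This maximizer is nondegenerate, lies within distance $c/20$ of $(\alpha,\dots,\alpha)$, and has $\langle A^\sharp,\psi\rangle>0$. The maximum value $\Phi(\beta)$ extends holomorphically to $|\beta_0|,|\beta_1|<2$, where $|\Phi-1|\le C\eta^2$.*

*Proof.* Write $\varphi_i=\alpha+\zeta_i$, so that $\langle A,\psi\rangle=\prod\cos\zeta_i$. All implied constants below depend at most on $\kappa$.

First let $\zeta$ be complex, with Euclidean norm $|\zeta|\le c/10$. Then $|\cos\varphi_i|\le1.2c$ and $|\sin\varphi_i|\le2$. So the squared moduli of the coefficients of $\psi$ of degree at most one sum to at most $\eta^2$. The squares of all the coefficients sum to $1$. Hence, for $|\beta_0|,|\beta_1|<2$,
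$$\ln S=2\sum_i\ln\cos\zeta_i+O(\eta^2).$$
On the ball $|\zeta|\le c/20$, Cauchy's estimates bound the gradient of the error by $O(\eta^2/c)$, and its Hessian by $O(\eta^2/c^2)$ in operator norm. These bounds do not depend on the dimension.

For small $\eta/c$, the map $\zeta\mapsto\zeta+\frac12\nabla\ln S$ is therefore a contraction of this ball, with constant at most $1/2$. Its fixed point is the only critical point in the ball. It is holomorphic in $\beta$ and has norm $O(\eta^2/c)$. There $S=1+O(\eta^2)$. For real $\beta$ it is a real, nondegenerate local maximum with $\langle A^\sharp,\psi\rangle>0$.

Now let $\beta\in[\kappa,1]^2$, and let $\zeta\in[-\pi/2,\pi/2]^M$ be any global maximizer. Comparison with $\zeta=0$ and the Cauchy–Schwarz inequality give
$$(1-\eta^2)^2\le S\le\frac{\|\psi^\sharp\|^2}{\|\psi^\sharp\|^2+\kappa(1-\|\psi^\sharp\|^2)}\le1-\kappa\,(1-\|\psi^\sharp\|^2).$$
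Thus $1-\|\psi^\sharp\|^2=O(\eta^2)$, and so $S=\prod\cos^2\zeta_i+O(\eta^2)$. Since $\cos^2\zeta_i\le e^{-\zeta_i^2}$, we get $|\zeta|=O(\eta)$. The maximizer therefore lies in the ball and equals the fixed point. ∎

## PROOF OF THEOREM 4

Divide the features into $q=2kL$ *core* features, $j$ *boundary* features and $M=n-q-j$ anchors.

Identify an element $T$ of the $L^2$ space of the core features with the function $\langle T,\psi\rangle\in\mathcal T_q$. On the boundary features, let $B$ be $\psi$ evaluated at the angles $\varphi_i^++\pi/8$, and put $z_i=\varphi_i^+-\varphi_i\in[0,\pi/2]$. Define
$$Z_T=T\cdot B\cdot A^\sharp ,$$
which has only terms of degree at least two. Let $w=(\varphi_{\rm core},z)$. Sorting the terms of $\psi^\sharp$ by their degree in the anchors gives
$$R_{Z_T}^2=F_0(w,T)\,S\big(\varphi_{\rm anchor},\beta(w)\big),\qquad F_0(w,T)=T(\varphi_{\rm core})^2\prod_{i=1}^j\cos^2(z_i+\pi/8). \tag{5}$$
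Here $\beta_1(w)$ and $\beta_0(w)$ are the squared norms of the parts of degree $\ge1$ and $\ge2$ of the product $\psi$ over the core and boundary features.

**Step 1: the function $F_0$.** On $[0,\pi/2]$, the function $\cos^2(z+\pi/8)$ has its unique maximum at $0$, with negative derivative there. By Lemma 3, $(F_0,w^\circ,T^\circ)$ is stable of type $(g,j)$, where $w^\circ=(\varphi^\circ,0)$. The point $w^\circ$ is the only maximizer of $F_0(\cdot,T^\circ)$ on $(\mathbb R/\pi\mathbb Z)^q\times[0,\pi/2]^j$.

Choose a complex neighborhood $\mathcal N$ on which $|\beta_0|,|\beta_1|<2$. Choose $U$ as in Lemma 2, so small that its core angles lie in $(0,\pi/4)$. Then $1\ge\beta_1\ge\beta_0\ge\kappa>0$ on $U$, because the core factor alone has a nonzero part of degree two.

These choices can be made independently of $p$ and $M$. Indeed, $F_0$ depends on neither, and $\beta_0,\beta_1$ are fixed trigonometric polynomials in the angles with real values in $[0,1]$.

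**Step 2: the ratio $R_Z$.** Put $F_1=F_0\cdot\Phi(\beta(w))$. By Lemma 9, $F_1-F_0=O(\eta^2)$ on $\mathcal N$. Suppose that $\eta/c$ is below a threshold that depends only on $g$, $K$ and $j$. Then Lemma 2 gives a stable triple $(F_1,w_1,T_1)$ such that:

- $w_1$ is the only maximizer of $F_1(\cdot,T_1)$ on $U$;
- $F_0(w,T_1)<F_1(w_1,T_1)$ for $w\notin U$;
- $T_1$ is positive at the core angles of $w_1$.

The last two properties hold because $(w_1,T_1)$ is close to $(w^\circ,T^\circ)$.

We must meet the threshold and keep the optimal anchor angles inside the box. There are two ways to do so.

*For claim 2,* take $\alpha=0.7$ and $M$ large. Then $1.2c<1$, so $\eta/c\to0$ as $M\to\infty$. The optimal anchor angles lie in $(0,\pi/4)$, which is interior to the box for every $p$.

*For claim 1,* keep $M\ge3$ fixed and take $c$ small, so that $\eta/c=O(c^{M-2})$ is small. The optimal anchor angles lie in $(0,\alpha+c/20]$, and $\alpha+c/20<\pi/2$. Choose the anchor probabilities $\gamma_i$ so small that $\varphi_i^+>\alpha+c/20$.

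In either case, let $u^*\in\mathcal B$ consist of $w_1$ and the optimal anchor angles, and let $Z=Z_{T_1}$. Then $R_Z(u^*)>0$ and $R_Z(u^*)^2=F_1(w_1,T_1)$.

We check the hypothesis of Lemma 8. Let $u\in\mathcal B$ be a limit point of a sequence as in that lemma. Since $R_Z^2\le F_0$ and $F_0$ is continuous, the $w$-part of $u$ lies in $U$. There the denominator of $S$ is at least $\kappa$, so $R_Z$ is continuous at $u$. Hence $R_Z(u)^2\ge R_Z(u^*)^2$. The uniqueness of $w_1$ and of the anchor maximizer gives $u=u^*$.

**Step 3: the likelihood.** Consider $\Lambda_0$ with $Z=Z_T$, near $(\tau^*,0,u^*)$ and $T=T_1$. By (4), (5) and Lemma 9, maximizing over $\tau$, $\nu$ and the anchor angles is nondegenerate and leaves $F_1/2$. So $\Lambda_0$ is stable of type $(g,j)$.

Apply Lemma 2 to $\Lambda_\varepsilon\to\Lambda_0$. We obtain $T_\varepsilon\to T_1$ and a fixed neighborhood of $(\tau^*,0,u^*)$ on which $\Lambda_\varepsilon$ has a unique maximizer, of type $(g,j)$. Let
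$$Y=p\,(1+\varepsilon Z_{T_\varepsilon}).$$
For small $\varepsilon$ this is a positive distribution, and it tends to $p$. By Lemma 8, all global maximizers of $\ell_Y$ with $t\le1/2$ lie in that neighborhood. So there are exactly two global maximizers, exchanged by relabeling.

They are regular. Indeed, $0<t<1/2$ at one of them, $b\to\gamma$, and $a_i-\gamma_i$ stays away from zero on the $M\ge3$ anchors. ∎

## PROOF OF COROLLARY 5

Write $\rho=P/Q$ with $Q\ge2$. Take $k=m+l$, $K=\max(2m+2,2Q)$, and
$$g=(y_1\cdots y_m)^2+\sum_{i\le m}y_i^{2m+2}+\sum_{i=m+1}^{m+l}y_i^{2Q}.$$
The integral of $e^{-Ng}$ factors, and each of the last $l$ variables contributes the order $N^{-1/(2Q)}$.

The first $m$ variables contribute the order $N^{-1/2}(\ln N)^{m-1}$. For the upper bound, keep only the term $(y_1\cdots y_m)^2$. For the lower bound, integrate over the region $0\le y_i\le N^{-1/(2m+2)}$, $y_1\cdots y_m\le N^{-1/2}$. On this region their part of $Ng$ is bounded, and the volume has the stated order.

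So $m_g=m$, and by (3) the BIC error is $\frac12(1-m-l+l/Q+j)$. Choose a large $l\equiv2P\pmod Q$, and put
$$j=m-1+l-(l-2P)/Q\ \ge 0 .$$
The error is then $\rho$, and Theorem 4(2) gives claim 1.

For claim 2, apply Theorem 4(1) with $k=1$, $j=0$ and $g=y^K$. By (3), $\lambda=n+1/K$. ∎

## PROOF OF THEOREM 6

Write $2\rho=P/Q$ with $Q\ge3$ odd. Let $Y$ have type $(g,j)$, where $g=\sum_{i\le k}y_i^{Q+1}$ and $K=Q+1$. We choose $k$ and $j$ at the end. Then
$$\ell_{Y_D}=\ell_Y+N^{-1/2}H,\qquad H=\sum_x\sqrt N\,(Y_D-Y)_x\ln\theta_x .$$
Use the coordinates of (2) at one maximizer, and let $\zeta=\nabla_yH(0)$.

By regularity, each score $\partial\ln\theta_x/\partial y_i$ is nonconstant in $x$. So each $\zeta_i$ converges in law to a nondegenerate normal variable. For large $C$ and $N$, the event
$$|\sqrt N(Y_D-Y)|\le C,\qquad \min_i|\zeta_i|\ge1/C$$
thus has probability arbitrarily close to one. The estimates below are uniform on this event.

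Only small neighborhoods of the two maximizers matter, and by symmetry one suffices. There $\ell_{Y_D}$ decreases at a linear rate in $z$, and at $z=0$ it is strongly concave in $v$. Integrating out $z$ and $v$ gives a factor of order $N^{-j-(d-k-j)/2}$. What remains is $\int e^{-N\phi(y)}dy$, where
$$\phi(y)=-\max_v\ell_{Y_D}(y,v,0)=-f_Y+\delta g(y)+r(y)-N^{-1/2}H(y,0,0)+O(N^{-1}).$$
The last estimate also holds for derivatives, and $\min\phi=-f_{Y_D}$.

Put $y=\sigma\hat y$ with $\sigma=N^{-1/(2Q)}$. Then, in $C^2$ on compact sets,
$$\sigma^{-Q-1}\big(\phi(\sigma\hat y)-\phi(0)\big)=\delta g(\hat y)-\zeta\cdot\hat y+o(1).$$
On the whole neighborhood, the left side is at least $c'|\hat y|^{Q+1}-C'|\hat y|$ for some positive constants $c'$ and $C'$. The function $\delta g(\hat y)-\zeta\cdot\hat y$ has a unique minimum, which is nondegenerate because no $\zeta_i$ vanishes.

Laplace's method now applies with the large parameter $N\sigma^{Q+1}=N^{(Q-1)/(2Q)}$. It gives
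$$\int e^{-N\phi}\,dy\asymp e^{Nf_{Y_D}}\,\sigma^k\,N^{-k(Q-1)/(4Q)}=e^{Nf_{Y_D}}\,N^{-k(Q+1)/(4Q)} .$$
The total penalty is therefore
$$\frac d2+\frac12\Big(j-\frac{k(Q-1)}{2Q}\Big).$$
Since $(Q-1)/2$ is coprime to $Q$, we can choose a large $k$ for which $j=\big(P+k(Q-1)/2\big)/Q$ is a nonnegative integer. The BIC error is then $\rho$, and Theorem 4(2) supplies $Y$. ∎

## PROOF OF THEOREM 7

For independent $Y$, Rusakov and Geiger (2002, 2005) proved that $\lambda=(n+1)/2$. Suppose from now on that $Y$ is not independent, and let $\omega$ be a maximizer.

**Location of the maximizer.** The distribution $\theta(\omega)$ is positive. It cannot be an independent distribution $p$. If it were, the segment from $p$ to each point mass would lie in the model, and the derivative of the log-likelihood along it would give $Y_x/p(x)\le1$ for all $x$. This would force $Y=p$.

Hence $0<t<1$, and $a_i\ne b_i$ for at least two indices. If $a_i$ and $b_l$ both lie in $\{0,1\}$ for some $i\ne l$, or if $a_i=b_i\in\{0,1\}$, then some $\theta_x$ vanishes. After relabeling, one of three cases therefore holds.

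**C1.** $\{a_i,b_i\}=\{0,1\}$ for one $i$, and all other coordinates are interior.

**C2.** $b$ is interior and $a$ is a vertex of the cube.

**C3.** $b$ is interior and some coordinate $a_i$ is interior.

**Upper bound.** In each case at most $n$ coordinates lie on the boundary, and the derivative of $\ell_Y$ vanishes in the others. Let $z$ and $v$ be the displacements of the boundary and interior coordinates. Then $f_Y-\ell_Y\le C(\sum z_i+|v|^2)$ near $\omega$. Thus $\lambda\le n+\frac{n+1}2$.

To attain this value, take the regular point $\omega^*$ with $t=\frac12$, $a=0$ and $b=(\frac12,\dots,\frac12)$. The constant function and the $d$ scores at $\omega^*$ are linearly independent. So there is a vector $W$ with $\sum W_x=0$ such that $\sum W_x\ln\theta_x$ has derivative $-1$ at $\omega^*$ in each $a_i$, and derivative $0$ in the other coordinates.

Let $Y=\theta(\omega^*)+\varepsilon W$ with $\varepsilon>0$ small. Up to relabeling, its maximizers lie near $\omega^*$, where $\ell_Y$ is strongly concave. So $\omega^*$ is the maximizer, and $f_Y-\ell_Y\asymp\sum a_i+|v|^2$ near it. This gives $\lambda=(3n+1)/2$.

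**Lower bound.** It suffices to find, at each maximizer, an $(n+1)$-dimensional subspace on which the Hessian of $\ell_Y$ is negative definite. Then $\ell_Y$ is uniformly strongly concave on the parallel slices of a small convex neighborhood in $\Omega$. Each slice contributes $O(e^{Nf_Y}N^{-(n+1)/2})$, and finitely many such neighborhoods cover the maximizers.

We work on the open face of $\Omega$ that contains $\omega$. There $\omega$ is a critical point, so the rank of the Hessian does not depend on coordinates.

In case C1, the hidden class is determined by $x_i$. On the face, $\ell_Y$ is a sum of Bernoulli log-likelihoods, and its Hessian has rank $2n-1\ge n+1$.

In case C2, the face is an open piece of the exponential family with statistics $x_1,\dots,x_n$ and $\mathbf 1[x=a]$. The Hessian has rank $n+1$.

In case C3, put $q_1=tp_a$, $q_2=(1-t)p_b$ and $\sigma=q_1/\theta$. For affine functions $F$ and $G$ of $x$, consider the measure $\tilde\theta=q_1e^F+q_2e^G$. These measures parameterize the face together with a free total mass $s$, and
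$$\sum_xY_x\ln\tilde\theta_x-\sum_x\tilde\theta_x=\ell_Y+\ln s-s .$$
The negative Hessian of this function at $F=G=0$ is the positive semidefinite form
$$\mathcal Q(F,G)=\sum_xq_1F^2+\sum_xq_2G^2-\sum_xY\sigma(1-\sigma)(F-G)^2 .$$
The variable $s$ accounts for one unit of its rank, so we need rank at least $n+2$. The form is positive definite on the $(n+1)$-dimensional space $F=G$. It is therefore enough to show that it is positive whenever $F-G=2x_i-1$.

For an affine function $e$ with slopes $e_l$, let $\mathcal C(e)$ be the minimum of $\sum q_1F^2+\sum q_2G^2$ subject to $F-G=e$. Since $(2x_i-1)^2=1$ and $\mathcal Q\ge0$,
$$\min_{F-G=2x_i-1}\mathcal Q\ \ge\ \mathcal C(2x_i-1)-\mathcal C(1). \tag{6}$$
To compute $\mathcal C$, put $A_l=ta_l(1-a_l)$ and $B_l=(1-t)b_l(1-b_l)>0$, and define
$$H_l=\frac{A_lB_l}{A_l+B_l},\quad D_l=\frac{(a_l-b_l)^2}{A_l+B_l},\quad c_l=\frac{B_la_l+A_lb_l}{A_l+B_l},\quad\kappa=\frac1{t(1-t)}+\sum_lD_l .$$
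In terms of the slopes $F_l$ and $G_l$, the quantity to be minimized is
$$tF(a)^2+(1-t)G(b)^2+\sum_l(A_lF_l^2+B_lG_l^2).$$
Minimize over the constant term of $G$, and substitute $G_l=G_l'-A_le_l/(A_l+B_l)$. This leaves
$$t(1-t)\Big(e(c)+\sum_lG_l'(a_l-b_l)\Big)^2+\sum_l(A_l+B_l)G_l'^{\,2}+\sum_lH_le_l^2 .$$
Minimizing over $G'$ gives
$$\mathcal C(e)=\frac{e(c)^2}{\kappa}+\sum_lH_le_l^2 .$$
Direct expansion shows that $c_i(1-c_i)=H_i\big(\frac1{t(1-t)}+D_i\big)$. Hence
$$\mathcal C(2x_i-1)-\mathcal C(1)=4H_i-\frac{4c_i(1-c_i)}\kappa=\frac{4H_i}\kappa\sum_{l\ne i}D_l .$$
This is positive, because $a_i$ is interior and $a_l\ne b_l$ for some $l\ne i$. By (6), the rank of $\mathcal Q$ is at least $n+2$. ∎
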